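# Identifying Causal Direction on Mixed Data: A Counterexample and a Short Corrected Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Telling cause from effect with observational data requires an asymmetry between the two directions. The main theorem of Qin, Wang and Zhou asserts that a discrete and a continuous variable have such an asymmetry when both mechanisms are invertible in their noise and mild continuity conditions hold. In this paper, we show that the theorem is false as stated, so it has no proof at its printed strength. We then prove that it becomes true when the mechanism of the continuous variable is differentiable in its noise, rather than merely continuous. For continuously differentiable mechanisms the proof takes a few lines, and it covers discrete and categorical variables at once. The correction is sharp: two mechanism maps with one corner each already permit a counterexample.

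## 1 Introduction

Inferring which of two dependent variables causes the other is a basic problem of causal discovery. Structural Equation Models (SEMs) approach it by restricting the mechanisms until only one direction can produce the observed distribution. Well-known restrictions include additive noise [1, 2] and post-nonlinear mechanisms [3].

For mixed data, Qin, Wang and Zhou [4] introduced the Tree-Structured Causal Model (TSCM). Their central result [4, Thm. 4.1] concerns a much larger class. It says that a dependent discrete-continuous pair cannot have noise-invertible SEMs in both directions, provided certain continuity and positivity conditions hold. Their continuous-discrete result for TSCMs is deduced from this theorem, and their continuous-categorical result is obtained by repeating its argument.

In this paper, we look for a simpler proof of that theorem. This goal cannot be met literally, because the statement is false: its proof omits a Jacobian, and the hypotheses do not control the missing factor. We therefore prove a corrected statement. The proof becomes short once continuity is required of the density of a *residual* instead of the observed variable. We make three contributions:

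1. We give an explicit counterexample to [4, Thm. 4.1], with one binary and one Gaussian variable.
2. We give a short proof of the theorem for continuously differentiable mechanisms. The same proof yields both bivariate TSCM results mentioned above.
3. We extend the theorem to all differentiable mechanisms, by a longer argument, and show that this is sharp.

## 2 Related Work

Identifiability on mixed data has been studied under several model classes. Janzing et al. [5] used second order exponential models, Zeng et al. [6] linear models, and Yao et al. [7] mixed additive noise models. Maeda et al. [8] used monotonicity of a density ratio. The closest work is Qin et al. [4], and we know of no other proof or earlier correction of their theorem. The idea that a continuous ratio of densities with few possible values must be constant is theirs, and we keep it.

Our counterexample uses the conditional distribution function to construct an independent noise. This device is classical [9], and it underlies the non-identifiability results of Hyvärinen and Pajunen [10] and Zhang et al. [11]. We apply it to a noisy version of the thresholded Gaussian in Janzing et al. [5].

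The extension to differentiable mechanisms is modeled on the Denjoy-Clarkson property [12], which says that the preimage of an open interval under a derivative is empty or has positive measure. We prove the variant we need directly and claim no novelty for the underlying phenomenon.

## 3 Model Definition

Let $X\in\mathbb Z$ and $Y\in\mathbb R$ be random variables, and let $\mathcal X=\{x:\Pr(X=x)>0\}$. All sets and functions, including inverses, are Borel measurable. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. A pair *admits* a model if the model generates its joint law.

**Definition 3.1.** (Forward model) *A* forward model *is*

$$Y=f(X,U),\qquad X\perp\!\!\!\perp U, \tag{3.1}$$

*where each $f_x=f(x,\cdot)$ is a bijection of $\mathbb R$, and $U$ has a continuous, strictly positive density $p_U$. The* residual at $x$ *is $Z_x=f_x^{-1}(Y)$.*

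The residual is defined whatever value $X$ takes. On the event $\{X=x\}$ it equals $U$.

**Definition 3.2.** (Backward model) *A* backward model *is*

$$X=g(Y,V),\qquad Y\perp\!\!\!\perp V, \tag{3.2}$$

*of one of two types. In the* invertible type*, $V\in\mathbb Z$ and each $g(y,\cdot)$ is a bijection of $\mathbb Z$. In the* categorical type*, $V\in\mathbb R$ and $g(y,v)=\sum_{j=1}^K\mathbb I_{\mathcal R_j}(y)\,g_j(v)$ for a finite partition $\{\mathcal R_j\}_{j=1}^K$ of $\mathbb R$.*

The second type is the TSCM mechanism for a categorical variable. In this notation, the theorem under study reads as follows.

**Claim 3.1.** (Qin et al. [4, Thm. 4.1]) *Let $X\not\perp\!\!\!\perp Y$, and let $Y$ have a continuous density. Then $(X,Y)$ cannot admit both a forward model with every $f_x$ continuous and a backward model of invertible type.*

## 4 Identifiability

We first refute Claim 3.1 and then correct it. Proofs are in Appendix A. The starting point is that a forward model with merely continuous maps restricts the distribution very little.

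**Proposition 4.1.** *Suppose that $F_x(y)=\Pr(Y\le y\mid X=x)$ is continuous and strictly increasing for each $x\in\mathcal X$. Then $(X,Y)$ admits a forward model with standard normal noise and continuous maps, where $f_x=F_x^{-1}\circ\Phi$ for $x\in\mathcal X$.*

**Theorem 4.1.** *Claim 3.1 is false. Let $Y$ be standard normal, let $V\sim\mathrm{Bernoulli}(1/4)$ be independent of $Y$, and set*

$$X=\begin{cases}V,& Y\le 0,\\ 1-V,& Y>0.\end{cases} \tag{4.3}$$

*Then $X\not\perp\!\!\!\perp Y$, and $(X,Y)$ admits both models of the claim. Moreover, $f_0$ and $f_1$ can each be taken smooth except at one point.*

**Remark 4.1.** *The proof in [4] begins by writing the joint density as $\Pr(X=x)\,p_U(f_x^{-1}(y))$. This omits the factor $|(f_x^{-1})'(y)|$, which in our example jumps at $y=0$. The failure is not confined to special parameters. By Prop. 4.1, every invertible backward model in which $Y$ has a positive density and $V$ has full support can be reversed. This includes the two-leaf TSCM $X=\mathbb I(Y>0)+V$ with such $Y$ and $V$.*

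The following condition puts the continuity requirement where the argument needs it.

**Condition 4.1.** *For each $x\in\mathcal X$, the residual $Z_x$ has a continuous density.*

**Theorem 4.2.** *If $(X,Y)$ admits a forward model satisfying Cond. 4.1 and a backward model of either type, then $X\perp\!\!\!\perp Y$.*

**Corollary 4.1.** *Claim 3.1 holds, for backward models of either type, if every $f_x$ is continuously differentiable.*

In a TSCM the forward maps are translations, $f_x(u)=m(x)+u$, and causal minimality gives $X\not\perp\!\!\!\perp Y$. Hence Cor. 4.1 proves both [4, Cor. 4.1] and [4, Thm. 4.2]. As in the proofs in [4], their condition on the noise is imposed on the model $X\to Y$, whichever direction is the true one.

**Remark 4.2.** *The proof of Thm. 4.2 consists of one identity and the connectedness of $\mathbb R$. It needs no Jacobian, no comparison of cardinalities, and no second argument for categorical variables. It also accounts for the fact that densities are determined only almost everywhere. Countability, on which [4] relies, is then insufficient even for additive noise (Prop. B.1). What we use instead is that the probabilities $\Pr(V=v)$ can accumulate only at zero.*

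Continuity of the derivatives can be dropped, so that Claim 3.1 is repaired by changing one word.

**Theorem 4.3.** *Claim 3.1 holds, for backward models of either type, if every $f_x$ is differentiable. It is enough that $f_x$ be differentiable for all but one $x\in\mathcal X$.*

**Remark 4.3.** *By Thm. 4.1, "all but one" cannot be replaced by "all but two", even if each exceptional map has a single corner. Nor can the hypothesis be moved to the inverse maps. If $Y$ in Eq. (4.3) is given the density $y^2\varphi(y)$, its conditional densities equal $\frac12y^2\varphi(y)$ on one half-line and $\frac32y^2\varphi(y)$ on the other. These are continuous and vanish only at zero. Prop. 4.1 then gives a counterexample in which $f_x^{-1}=\Phi^{-1}\circ F_x$ is continuously differentiable.*

## 5 Conclusion

In this paper, we showed that continuity and invertibility in the noise do not identify the direction between a discrete and a continuous variable, contrary to [4, Thm. 4.1]. Replacing continuity of the mechanism by differentiability restores the theorem. One short argument about residuals covers continuously differentiable mechanisms and both bivariate TSCM results for a continuous and a non-continuous variable. We have not re-examined the discrete-categorical or multivariate results of [4].

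## A Proofs

**Proposition 4.1.** *If each $F_x$, $x\in\mathcal X$, is continuous and strictly increasing, then $(X,Y)$ admits a forward model with standard normal noise and continuous maps $f_x=F_x^{-1}\circ\Phi$.*

*Proof.* Both $F_x$ and $\Phi$ are homeomorphisms from $\mathbb R$ onto $(0,1)$, so $f_x$ is a homeomorphism of $\mathbb R$. For $x\notin\mathcal X$, let $f_x$ be the identity. Put $U=f_X^{-1}(Y)$, so that $Y=f(X,U)$. For $x\in\mathcal X$,

$$\Pr(U\le u\mid X=x)=F_x(f_x(u))=\Phi(u).$$

Thus $U$ is standard normal and independent of $X$. □

**Theorem 4.1.** *The pair in Eq. (4.3) is a counterexample to Claim 3.1, with $f_0$ and $f_1$ each smooth except at one point.*

*Proof.* The maps $v\mapsto v$ and $v\mapsto1-v$ are bijections of $\mathbb Z$, so Eq. (4.3) is a backward model of invertible type. The density of $Y$ is continuous. The variables are dependent, since $\Pr(X=1\mid Y\le0)=1/4$ and $\Pr(X=1\mid Y>0)=3/4$.

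We have $\Pr(X=0)=\Pr(X=1)=1/2$, and Bayes' rule gives

$$F_0=\min\left\{\frac{3\Phi}{2},\frac{1+\Phi}{2}\right\},\qquad F_1=\max\left\{\frac{\Phi}{2},\frac{3\Phi-1}{2}\right\}.$$

Both are continuous and strictly increasing, so Prop. 4.1 supplies a forward model with continuous maps. Away from $0$, each $F_x$ is smooth with positive derivative. Hence $f_x$ is smooth except at the point it sends to $0$. □

**Theorem 4.2.** *A forward model satisfying Cond. 4.1 and a backward model of either type together imply $X\perp\!\!\!\perp Y$.*

*Proof.* Fix $x\in\mathcal X$. Write $\alpha=\Pr(X=x)$, $Z=Z_x$, and $q(y)=\Pr(g(y,V)=x)$, so that $\Pr(X=x\mid Y)=q(Y)$. Since $Z=U$ on $\{X=x\}$, computing $\Pr(X=x,\,Z\in\cdot\,)$ from each model gives

$$\alpha\,p_U(z)=q(f_x(z))\,p_Z(z)\quad\text{for almost every }z. \tag{A.1}$$

The function $q$ has finitely many values above any $\varepsilon>0$, because its values are among the summable numbers $\Pr(V=v)$ or, in the categorical type, are at most $K$ in number. So $D=\{\alpha/q(y):q(y)>0\}$ is closed and discrete in $\mathbb R$.

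By Eq. (A.1), the continuous function $p_Z/p_U$ lies in $D$ almost everywhere, hence everywhere, and is therefore constant. Both densities integrate to one, so $p_Z=p_U$. But $p_U$ is the density of $Z$ given $X=x$. Thus conditioning on $X=x$ changes neither the law of $Z$ nor that of $Y=f_x(Z)$. □

**Corollary 4.1.** *Claim 3.1 holds, for either backward type, if every $f_x$ is continuously differentiable.*

*Proof.* The continuous bijection $f_x$ is monotone, so $Z_x$ has the continuous density $p_Y(f_x(z))\,|f_x'(z)|$. Apply Thm. 4.2. □

**Theorem 4.3.** *Claim 3.1 holds, for either backward type, if $f_x$ is differentiable for all but at most one $x\in\mathcal X$.*

*Proof.* Assume that both models hold. We show that $\{X=x\}$ is independent of $Y$ whenever $x\in\mathcal X$ and $f_x$ is differentiable. The one remaining value, if there is one, follows by taking complements.

Keep $\alpha$, $Z$ and $q$ from the proof of Thm. 4.2, and put $Q=q(Y)=\Pr(X=x\mid Z)$. We must show that $Q$ is almost surely constant. The distribution function $F$ of $Z$ is $F_Y\circ f_x$ or $1-F_Y\circ f_x$, where $F_Y$ is that of $Y$. So $F$ is differentiable everywhere. For $J=[s,t]$ with $s<t$, we have $\Pr(Z\in J)\ge\alpha\Pr(U\in J)>0$, and we set

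$$\rho(J)=\mathbb E[Q\mid Z\in J]=\frac{\alpha\int_s^tp_U(u)\,du}{F(t)-F(s)}. \tag{A.2}$$

This is continuous in $(s,t)$. If intervals $J_n$ all contain a point $z$ and their lengths tend to zero, then

$$\frac1{\rho(J_n)}\longrightarrow\frac{F'(z)}{\alpha\,p_U(z)}. \tag{A.3}$$

Suppose that $Q$ is not almost surely constant. Since $q$ has finitely many values above any positive level, $Q$ has a largest value $b>0$ of positive probability, and $q$ omits $(a,b)$ for some $0<a<b$. The events $\{Q\le a\}$ and $\{Q=b\}$ then have positive probabilities summing to one. Call an interval $I$ *mixed* if each of them meets $\{Z\in I\}$ with positive probability. Then $\mathbb R$ is mixed, and so is every $J$ with $a<\rho(J)<b$.

We claim that, for any $c\in(a,b)$ and $\varepsilon>0$, a mixed interval $I$ contains a compact interval $J$ of length in $(0,\varepsilon)$ with $\rho(J)=c$. The atomless signed measure

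$$\sigma(B)=\mathbb E\big[(Q-c)\,\mathbb I(Z\in B)\big]$$

takes both signs on Borel subsets of $I$, because $Q$ is a function of $Z$ and $I$ is mixed. It must also take both signs on compact subintervals shorter than $\varepsilon$. Otherwise one of the inequalities $\sigma\ge0$ and $\sigma\le0$ would extend by additivity to finite unions of subintervals, and by the monotone class theorem to all Borel subsets of $I$. So there are two such short intervals, one with $\rho<c$ and one with $\rho>c$. Moving the endpoints linearly from one to the other proves the claim, by continuity of $\rho$.

Now fix distinct $c_1,c_2\in(a,b)$. Starting from $\mathbb R$, the claim gives nested compact mixed intervals $J_n$ of length below $1/n$, with $\rho(J_n)$ alternating between $c_1$ and $c_2$. They have a common point, which contradicts Eq. (A.3). □

## B Additional Identifiability Results

The following example shows that the contrast between countable and uncountable sets does not by itself identify the direction.

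**Proposition B.1.** *There is a dependent pair with an additive forward model and a continuous density $p_Y$ for which $\Pr(X=1\mid Y)$ has a version with countably many values. In particular, Cor. 4.1 fails if the categorical type is allowed a countably infinite partition.*

*Proof.* Extend the Cantor function $C$ from $[0,1]$ to $[0,\infty)$ by $C(t+1)=C(t)+1$, and let $p_U(u)$ be proportional to $e^{-C(|u|)}$. This function is continuous and positive, and it is integrable because $C(t)\ge t-1$. Off a null set it takes countably many values.

Let $X\sim\mathrm{Bernoulli}(1/2)$ be independent of $U$, and let $Y=X+U$. The pair is dependent, since $U$ and $U+1$ have different laws. The density $p_Y(y)=\frac12\big(p_U(y)+p_U(y-1)\big)$ is continuous, and

$$q(y)=\Pr(X=1\mid Y=y)=\frac{p_U(y-1)}{p_U(y)+p_U(y-1)}$$

takes countably many values off a null set. Redefine $q$ to be $0$ on that set. With $V$ uniform on $(0,1)$ and independent of $Y$, the mechanism $\mathbb I(V\le q(Y))$ generates the same joint law. Its regions are the countably many level sets of $q$. □
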